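# The DR ratio does not bound the distance to submodularity, with consequences for minimum non-submodular cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy guarantees for Minimum Submodular Cost Non-submodular Cover problem (MIN-SCNSC) are stated in terms of the DR ratio, a parameter meant to measure how far a monotone set function is from submodular. We show that a DR ratio close to one does not place a function within any bounded factor of a submodular function. For every fixed $\xi<1$ and all large $n$, there is a monotone function on at most $n$ elements, with DR ratio at least $\xi$, whose multiplicative distance from every submodular function is at least $\exp((\ln n)^{1/3-o(1)})$. If the total curvature is at most $\alpha<1$, the worst distance over all ground sets lies between $\frac1{1-\alpha}$ and $\frac1{\xi^2(1-\alpha)}$, and a linear function already achieves the upper bound. We also construct potentials for which the greedy guarantee of MIN-SCNSC is logarithmic when the cost has curvature bounded away from one. Every integer-valued submodular replacement of these potentials has an almost linear Wolsey bound, even if the target may be relaxed by a polylogarithmic factor.

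**Keywords** DR ratio · Total curvature · Submodular function · Submodular cover · Entropy method

## 1 Introduction

Let $V$ be a finite set, let $f:2^V\to\mathbb R_+$ be a normalized monotone *potential* function, and let $c:2^V\to\mathbb R_+$ be a cost function. With $\Omega_f=\{S\subseteq V\mid f(S)=f(V)\}$, the associated cover problem is

$$\min\ c(S)\qquad\text{s.t. } S\in\Omega_f .$$

For linear $c$ and integer-valued submodular $f$, Wolsey (1982) proved that the greedy algorithm has ratio $H(\delta)$. Here $\delta=\max_v f(\{v\})$ and $H$ denotes the harmonic number. Wan et al. (2010) obtained $\rho H(\delta)$ for a submodular cost of curvature $\rho$. This version, MIN-SCSC, was studied further by Iyer and Bilmes (2013).

Shi et al. (2021, 2023) removed the assumption that $f$ is submodular. They use the *DR ratio*, the largest $\xi\le1$ such that no marginal gain grows by more than a factor $1/\xi$ when the underlying set is enlarged. For an integer-valued potential with $\xi>0$ and a polymatroid cost of total curvature $\alpha_c<1$, their ratio for MIN-SCNSC is $\frac1\xi\frac1{1-\alpha_c}H(f(V))$. The same parameter appears under several names in combinatorial auctions (Lehmann et al. 2006), in maximization (Bogunovic et al. 2018; Kuhnle et al. 2018) and in minimization (El Halabi and Jegelka 2020).

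A more literal notion of closeness asks for a submodular $g$ with $g\le f\le Dg$; see Horel and Singer (2016). Write $D(f)$ for the best such factor. If $D(f)$ were bounded in terms of $\xi$, then every function with a constant DR ratio would be a bounded perturbation of a submodular function. Whether this is so is the question of this paper.

The closest earlier results concern additive errors. Kalton and Roberts (1983) proved that a function which is modular up to an additive error of one is within an absolute constant of a modular function. For submodularity, Chierichetti et al. (2022) placed the corresponding additive distance between $\Omega(\sqrt n)$ and $O(n^2)$. Additive distance gives no lower bound on $D(f)$, since the values of $f$ may be much larger. Multiplicative distances between other classes of set functions were studied by Badanidiyuru et al. (2012), Devanur et al. (2013) and Dobzinski et al. (2021). For the DR ratio, known results imply $D(f)\le\sqrt n/\xi$ (Remark 1). We know of no earlier lower bound that grows with $n$ for fixed $\xi$.

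Our main contributions are the following.

- For every fixed $\xi<1$, the distance $D(f)$ is unbounded among monotone functions with DR ratio at least $\xi$. On $n$ elements it can be as large as $\exp((\ln n)^{1/3-o(1)})$. It can exceed every power of $\ln n$ even when $\xi=1-(\ln n)^{-2/5}$ (Theorem 1).
- If, in addition, $f$ has total curvature at most $\alpha<1$, the supremum of $D(f)$ over all ground sets lies between $\frac1{1-\alpha}$ and $\frac1{\xi^2(1-\alpha)}$. It therefore tends to $\frac1{1-\alpha}$ as $\xi\to1^-$, although it equals $1$ at $\xi=1$ (Theorem 2).
- For fixed $\xi,\beta\in(0,1)$ and large $n$, some integer-valued potential with DR ratio at least $\xi$ and $f(V)\le n$ has no integer-valued polymatroid replacement with $H(\delta)<n^{1-\beta}$. This holds even if the replacement may accept sets that reach only an $\exp(-(\ln n)^{1/3-o(1)})$ fraction of the target (Theorem 3).

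Section 2 explains what a bound on $D(f)$ would provide, and Sect. 3 contains definitions and two lemmata. The construction is given in Sect. 4. Section 5 treats bounded curvature and the cover problem, and Sect. 6 lists open questions.

## 2 Motivation

### 2.1 Replacing the potential

Suppose that a polymatroid function $g$ satisfies $g\le f\le Dg$, and consider the submodular potential $\min\{g,f(V)/D\}$. It accepts every set in $\Omega_f$, and every set it accepts has $f(S)\ge f(V)/D$. Results for MIN-SCSC would then carry over to MIN-SCNSC, with the target relaxed by a factor $D$.

One may ask for less and keep only these two conditions on the accepted sets. Theorem 3 limits this weaker kind of reduction as well.

### 2.2 Replacing the cost

The greedy algorithm of Shi et al. (2023) uses only the singleton costs. In effect it replaces $c$ by a linear function and loses a factor $\frac1{1-\alpha_c}$. For a cost with economies of scale and mild complementarities, one might hope that a submodular model is much more accurate than a linear one. By Theorem 2, in the worst case it is more accurate by a factor of at most $1/\xi^2$.

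### 2.3 Simple examples suggest a bound

If all marginal gains of each element $v$ lie in an interval $[\xi w_v,w_v]$, then $D(f)\le1/\xi$. This bound is preserved by sums, by truncation, and by composition with a non-decreasing concave function vanishing at zero. A counterexample cannot be assembled from these operations.

## 3 Preliminaries

Write $[n]=\{1,\dots,n\}$, $S+v=S\cup\{v\}$ and $\Delta_vf(S)=f(S+v)-f(S)$. A function $g$ is *submodular* if $g(S)+g(T)\ge g(S\cup T)+g(S\cap T)$ for all $S,T$. It is *normalized* if $g(\varnothing)=0$, and *monotone* if all its marginal gains are non-negative. A *polymatroid* function has all three properties.

**Definition 1** (DR ratio, Shi et al. (2021)) The DR ratio of a monotone function $f$ is the largest $\xi\in[0,1]$ such that $\Delta_vf(S)\ge\xi\Delta_vf(T)$ whenever $S\subseteq T\subseteq V\setminus\{v\}$.

**Definition 2** (total curvature, Conforti and Cornuéjols (1984)) For a normalized monotone function $f$ with positive singleton values, the total curvature is $1-\min_v\Delta_vf(V\setminus\{v\})/f(\{v\})$. We use this formula whether or not $f$ is submodular.

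**Definition 3** (distance to submodularity) For $f:2^V\to\mathbb R_+$, let $D(f)$ be the infimum of all $D\ge1$ such that $g\le f\le Dg$ for some submodular $g$. The function $g$ need not be monotone.

**Remark 1** Let $f$ be normalized and monotone on $n$ elements, with DR ratio $\xi>0$. Order each set $S$, and let $w^S$ be the linear function which gives each $v\in S$ its marginal gain over its predecessors and gives zero to the other elements. Then $w^S(S)=f(S)$ and $\xi w^S(T)\le f(T)$ for all $T$. So $f$ is within a factor $1/\xi$ of $\max_S w^S$. A maximum of non-negative linear functions is within a factor $\sqrt n$ of the square root of a non-negative linear function (Balcan et al. 2012, following Goemans et al. 2009). Such a square root is submodular, so $D(f)\le\sqrt n/\xi$.

**Lemma 3.1**

*(i) The class of monotone functions with DR ratio at least $\xi$ is closed under non-negative linear combinations and under truncation $f\mapsto\min\{f,R\}$.*

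*(ii) Let $A,B$ be random subsets of $V$ with $\mathbb E\,g(A)\ge\mathbb E\,g(B)$ for every submodular $g$. If $D(f)<\infty$, then $D(f)\,\mathbb E f(A)\ge\mathbb E f(B)$.*

*Proof* The claim about linear combinations is immediate. The marginal gain of $v$ at $S$ under $\min\{f,R\}$ is $\min\{\Delta_vf(S),\max\{R-f(S),0\}\}$. The second term is non-increasing in $S$, which gives (i).

If $g\le f\le Dg$ and $g$ is submodular, then $D\,\mathbb Ef(A)\ge D\,\mathbb Eg(A)\ge D\,\mathbb Eg(B)\ge\mathbb Ef(B)$. This gives (ii). □

We write $\mathbb H$ for Shannon entropy, with natural logarithms. We use the chain rule and the fact that conditioning does not increase entropy. We also use Pinsker's inequality: two distributions at total variation distance $\tau$ have relative entropy at least $2\tau^2$. See Cover and Thomas (2006).

**Lemma 3.2** *If two distributions on at most $r$ points have total variation distance at most $\tau$, then their entropies differ by at most $2\tau\ln r+1/r$.*

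*Proof* We may assume that the distance equals $\tau$. Couple variables $U,U'$ with these distributions so that $\Pr(U\ne U')=\tau$. With $h_2$ the binary entropy function,

$$\mathbb H(U)-\mathbb H(U')\le\mathbb H(U\mid U')\le h_2(\tau)+\tau\ln r .$$

The maximum of $h_2(\tau)-\tau\ln r$ over $\tau\in[0,1]$ is $\ln(1+1/r)\le1/r$. Exchanging $U$ and $U'$ finishes the proof. □

## 4 Functions with DR ratio near one that are far from submodular

In this section we prove the main result, together with three further properties needed in Sect. 5.

**Theorem 1** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $(\ln n)^{-2/5}\le\varepsilon\le1/2$, and put*

$$\Lambda=\Lambda(n,\varepsilon)=\exp\Big(c_0\,\frac{(\varepsilon^2\ln n)^{1/3}}{\ln\ln n}\Big).$$

*Then there is an integer-valued normalized monotone function $f$ on a set $V$ of at most $n$ elements, with DR ratio at least $1-\varepsilon$ and $0<f(V)\le n$, such that $D(f)\ge\Lambda$.*

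*Moreover, there are random sets $A,B\subseteq V$ and numbers $\sigma,N>0$ such that:*

*(a) $\mathbb E\,g(A)\ge\mathbb E\,g(B)$ for every submodular function $g$;*

*(b) $f(A)\le f(V)/(3\Lambda)$ always, and $f(B)=f(V)$ with probability at least $1-\varepsilon$;*

*(c) all marginal gains of $f$ are at most $\sigma$, $|A|\le N$ always, and $f(V)\ge(1-\varepsilon)\sigma N$.*

The construction has two steps. We first define a *price* $u_v(S)$, which is non-increasing in $S$ and serves as the intended marginal gain of $v$. We then show that, along every closed walk through sets of bounded size, the deletions cost little more than the insertions. This produces a function whose marginal gains follow the prices up to a factor close to one.

The second step is an approximate version of the passage from cyclic monotonicity to a potential (Rockafellar 1966). The estimate behind it uses entropy one coordinate at a time, in the style of Raz (1998).

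**Parameters.** Put

$$k=\Big\lfloor\frac{\ln n}{15\ln\ln n}\Big\rfloor,\qquad d=2k^6,\qquad\lambda=\ln(2d),\qquad\theta=\frac\varepsilon4,\qquad t=\Big(\frac{\theta^2k}{2500\lambda^2}\Big)^{1/3},$$

$$m=\frac t{2\theta},\qquad\gamma=\frac{100tm}k,\qquad\Gamma=e^t,\qquad N=\frac{d^{2k}}{2^k},\qquad M=\Gamma N .$$

For large $n$ we have $2\le\lambda\le6\ln\ln n$. Hence $t$ is at least a constant times $(\varepsilon^2\ln n)^{1/3}/\ln\ln n$, and this quantity is at least $(\ln n)^{1/15}/\ln\ln n$. In particular, $\Gamma$ eventually exceeds every power of $\ln n$, uniformly in $\varepsilon$. For a suitable $c_0$ and large $n$, it follows that $12\Lambda\le\sqrt\Gamma$ and

$$\gamma^2\lambda^2k=t,\quad 2\le t\le k,\quad\gamma\le1,\quad 2\le2m\le\Gamma,\quad\frac6k\le\theta,\quad80k\lambda\le\theta\sqrt\Gamma. \tag{1}$$

Also $(2d)^{2k}\le n^{4/5}$ and $M\le n$.

**The ground set.** A *letter* is a member of $\Sigma=[d]\times\{+,-\}$. Its two components are its *index* and its *sign*. A *word* is a member of $\Sigma^k$. An *arc* is an ordered pair $(x,y)$ of words whose $2k$ letters have distinct indices, and $x$ is its *tail*.

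Call two arcs $(x,y)$ and $(x',y')$ equivalent if $\{x_i,y_i\}=\{x'_i,y'_i\}$ for every $i\in[k]$. The ground set $V$ is the set of equivalence classes. Each element of $V$ consists of exactly $2^k$ arcs, and $|V|\le n$. For $S\subseteq V$ and a word $x$, let

$$S[x]=\{y\mid (x,y)\text{ is an arc of some element of }S\}.$$

**The prices.** Let $Y$ be a random word, and let $\bar Y_i$ be the index of its $i$-th letter. For a random variable $G$, define

$$p(Y\mid G)=\sum_{i=1}^k\mathbb H(\bar Y_i\mid G,Y_{<i}),\qquad s(Y\mid G)=\sum_{i=1}^k\mathbb H(Y_i\mid G,Y_{<i},\bar Y_i).$$

We omit $G$ when it is constant. These are the index part and the sign part of the entropy. They satisfy $p(Y\mid G)+s(Y\mid G)=\mathbb H(Y\mid G)$ and $0\le s(Y\mid G)\le k\ln2$.

For a non-empty set $Z$ of words, let

$$\Phi(Z)=\max\{\mathbb H(Y)-\gamma s(Y)\mid Y\text{ is a random word with values in }Z\},$$

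and let $\Phi(\varnothing)=-\infty$. Thus $\Phi(Z)$ is a version of $\ln|Z|$ in which variety of signs counts slightly less than variety of indices. It is monotone in $Z$.

Put $L=k\ln d-\gamma k\ln2$. Define the *level* of a word $x$, the level of an element $v$, and the price of $v$ by

$$\ell_x(S)=\min\Big\{m,\ \max\Big\{0,\frac{\Phi(S[x])-L}{60t}\Big\}\Big\},\qquad \ell_v(S)=2^{-k}\sum_{(x,y)\in v}\ell_x(S),\qquad u_v(S)=e^{-\theta\ell_v(S)} .$$

Levels are non-decreasing in $S$. Prices are therefore non-increasing in $S$, and they lie in $[\Gamma^{-1/2},1]$.

The proof of Theorem 1 rests on four lemmata.

**Lemma 4.1** *For any sets $Z,Z'$ of words, $\Phi(Z\cup Z')\le\max\{\Phi(Z),\Phi(Z')\}+\ln2$.*

*Proof* Let $Y$ take values in $Z\cup Z'$, and let $G$ indicate whether $Y\in Z$. Then $\mathbb H(Y)\le\mathbb H(Y\mid G)+\ln2$ and $s(Y)\ge s(Y\mid G)$. The quantity $\mathbb H(Y\mid G)-\gamma s(Y\mid G)$ is an average over the values of $G$, and each term is at most $\Phi(Z)$ or $\Phi(Z')$. □

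Let $(X,Y)$ be a random arc, and let $C\in V$ be its class. Define its *asymmetry* by

$$a(X,Y)=k\ln2-\mathbb H(X,Y\mid C)\ge0 .$$

If $C$ always belongs to a set $T\subseteq V$, then

$$\mathbb H(X,Y)+a(X,Y)=\mathbb H(C)+k\ln2\le\ln(2^k|T|). \tag{2}$$

**Lemma 4.2** *Every random arc $(X,Y)$ with asymmetry $a$ satisfies*

$$\gamma\big(p(Y\mid X)-p(X)\big)\le a+10t\qquad\text{and}\qquad\gamma\big(s(Y\mid X)-s(X)\big)\le a+10t .$$

*Proof* Let $G_i=(X_{<i},Y_{<i})$. Given $G_i$, let $\mu_i$ and $\mu'_i$ be the conditional laws of $(X_i,Y_i)$ and $(Y_i,X_i)$, and let $\tau_i$ be their total variation distance.

The class $C$ determines the unordered pair $\{X_i,Y_i\}$. So the chain rule gives

$$a\ge\sum_{i=1}^k\Big(\ln2-\mathbb H\big(X_i,Y_i\mid\{X_i,Y_i\},G_i\big)\Big).$$

Since $X_i\ne Y_i$, the $i$-th term is the expected relative entropy of $\mu_i$ with respect to $(\mu_i+\mu'_i)/2$. These two laws are at distance $\tau_i/2$, so Pinsker's inequality yields $a\ge\frac12\sum_i\mathbb E\tau_i^2$. By Cauchy–Schwarz,

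$$\sum_i\mathbb E\tau_i\le\sqrt{2ka}.$$

Given $G_i$, the laws of $X_i$ and $Y_i$ are at distance at most $\tau_i$, and so are the laws of their indices. Apply Lemma 3.2 with $r=2d$. Each of the sums

$$\sum_i\big|\mathbb H(Y_i\mid G_i)-\mathbb H(X_i\mid G_i)\big|,\qquad\sum_i\big|\mathbb H(\bar Y_i\mid G_i)-\mathbb H(\bar X_i\mid G_i)\big|$$

is then at most $E:=2\lambda\sqrt{2ka}+k/(2d)$.

Conditioning does not increase entropy, so

$$p(Y\mid X)\le\sum_i\mathbb H(\bar Y_i\mid G_i)\le\sum_i\mathbb H(\bar X_i\mid G_i)+E\le p(X)+E .$$

Using $\mathbb H(Y_i\mid G_i,\bar Y_i)=\mathbb H(Y_i\mid G_i)-\mathbb H(\bar Y_i\mid G_i)$ and the same identity for $X_i$, we also get

$$s(Y\mid X)\le\sum_i\mathbb H(Y_i\mid G_i,\bar Y_i)\le\sum_i\mathbb H(X_i\mid G_i,\bar X_i)+2E\le s(X)+2E .$$

Finally, (1) gives $2\gamma E\le6\sqrt{ta}+1\le a+9t+1\le a+10t$. □

The next lemma is the central estimate. It says that raising the levels of $q$ elements already present, each by more than one, takes at least $\Gamma q$ further elements.

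**Lemma 4.3** *Let $v_1,\dots,v_q$ be distinct elements, and let $S_1,\dots,S_q,T\subseteq V$. Suppose that, for every $i\in[q]$,*

$$\{v_i,\dots,v_q\}\subseteq S_i,\qquad|S_i|\le M,\qquad\ell_{v_i}(S_i\cup T)>\ell_{v_i}(S_i)+1 .$$

*Then $q\le|T|/\Gamma$.*

*Proof* Suppose that $|T|<\Gamma q$. Since $q\le M$, we have

$$2^k|T|\le\Gamma\,2^kq\le\Gamma^2d^{2k}. \tag{3}$$

Mark an arc $(x,y)$ of $v_i$ if $\ell_x(S_i\cup T)>\ell_x(S_i)+\frac12$, and let $P$ be the set of marked arcs. Levels lie in $[0,m]$, so at least a $\frac1{2m}$ fraction of the arcs of each $v_i$ is marked. Hence $|P|\ge2^kq/\Gamma$.

Write $P[x]=\{y\mid(x,y)\in P\}$. Fix a word $x$ with $P[x]\ne\varnothing$, and take the least $i$ such that $v_i$ has a marked arc with tail $x$. Then $P[x]\subseteq S_i[x]$. By the definition of the level,

$$\Phi(S_i[x]\cup T[x])>\max\{L,\Phi(S_i[x])\}+30t .$$

Lemma 4.1 and the monotonicity of $\Phi$ now give

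$$\Phi(T[x])>\max\{L,\Phi(P[x])\}+29t. \tag{4}$$

Let $(X,Y)$ be uniform on $P$. Given $X=x$, draw $Y'\in T[x]$ from a distribution attaining $\Phi(T[x])$. Let $a$ and $a'$ be the asymmetries of the random arcs $(X,Y)$ and $(X,Y')$, and put

$$h_0=\mathbb H(X),\qquad h=\mathbb H(Y\mid X),\qquad h'=\mathbb H(Y'\mid X).$$

Averaging (4) over $X$ shows that $h'>L$ and that

$$29t<h'-h+\gamma\big(s(Y\mid X)-s(Y'\mid X)\big). \tag{5}$$

We now bound the right side of (5). We have $h_0+h=\ln|P|\ge\ln(2^kq)-t$. Applying (2) to $(X,Y)$ and the set $\{v_1,\dots,v_q\}$ therefore gives $a\le t$.

Applying (2) to $(X,Y')$ and the set $T$, and using the two bounds in (3), gives

$$h'-h\le2t-a'\qquad\text{and}\qquad h_0+h'\le2t+2k\ln d .$$

Since $h'>L$, the second inequality implies $h_0-h'\le2t+2\gamma k$. By (1), $\gamma(h_0-h')\le4t$.

Finally, $s(X)=h_0-p(X)$ and $s(Y'\mid X)=h'-p(Y'\mid X)$. Two applications of Lemma 4.2 yield

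$$\begin{aligned}\gamma\big(s(Y\mid X)-s(Y'\mid X)\big)&=\gamma\big(s(Y\mid X)-s(X)\big)+\gamma(h_0-h')+\gamma\big(p(Y'\mid X)-p(X)\big)\\&\le(a+10t)+4t+(a'+10t)\\&\le25t+a' .\end{aligned}$$

The right side of (5) is thus at most $27t$, a contradiction. □

A *closed walk* is a sequence $S_0,S_1,\dots,S_J=S_0$ of subsets of $V$, each of size at most $M$, in which consecutive sets differ in exactly one element. Step $j$ leads from $S_{j-1}$ to $S_j$ by inserting or deleting an element $v$. Its price is $u_v(S_{j-1}\cup S_j)$.

**Lemma 4.4** *In every closed walk, the total price of the deletions is at most $e^{2\theta}$ times the total price of the insertions.*

*Proof* Let $I$ be the total price of the insertions. There are $J/2$ of them, so $I\ge J/(2\sqrt\Gamma)$.

Extend the walk periodically. Match a deletion of $v$ at step $j\in[J]$ with the latest earlier insertion of $v$, say at step $j'$. Modulo $J$, this is a bijection between deletions and insertions. Call $j-j'$ the *age* of the deletion. Each age is less than $J$, and the ages sum to at most $\sum_{j\in[J]}|S_j|\le JM$.

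Call the deletion *bad* if $\ell_v(S_{j'})>\ell_v(S_{j-1})+1$. A deletion that is not bad costs at most $e^\theta$ times its matched insertion. A bad deletion costs at most $1$. It remains to count the bad deletions.

At most $J/\Gamma$ deletions have age $\Gamma M$ or more. Every other deletion has age in $[w,2w)$ for some power of two $w$ with $1\le w<\min\{J,\Gamma M\}$. Fix such a $w$, and cut $[J]$ into at most $2J/w$ blocks of at most $w$ consecutive steps.

Consider one block. Let $j_1<\dots<j_q$ be its bad deletions of age in $[w,2w)$, and let $v_1,\dots,v_q$ be the deleted elements. For $i\le l$ we have $j'_l\le j_l-w\le j_i-1$. So $v_l$ belongs to all the sets $S_{j_i-1},\dots,S_{j_l-1}$. It follows that the $v_i$ are distinct and that $\{v_i,\dots,v_q\}\subseteq S_{j_i-1}$.

Let $T$ consist of the elements inserted or deleted in this block or in the preceding $2w$ steps. Then $|T|\le3w$ and $S_{j'_i}\subseteq S_{j_i-1}\cup T$. Since the deletions are bad,

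$$\ell_{v_i}(S_{j_i-1}\cup T)>\ell_{v_i}(S_{j_i-1})+1 .$$

Lemma 4.3 gives $q\le3w/\Gamma$. Each value of $w$ therefore accounts for at most $6J/\Gamma$ bad deletions.

There are at most $\log_2(\Gamma M)+1$ values of $w$, and $\ln(\Gamma M)\le2t+2k\lambda\le3k\lambda$. By (1), the number of bad deletions is at most

$$\big(6\log_2(\Gamma M)+7\big)\frac J\Gamma\le\frac{40k\lambda J}\Gamma\le\frac{\theta J}{2\sqrt\Gamma}\le\theta I .$$

The total price of the deletions is at most $(e^\theta+\theta)I\le e^{2\theta}I$. □

*Proof of Theorem 1* **First**, we define $f$. Form a directed graph on the subsets of $V$ of size at most $M$. For each pair of vertices $S$ and $S+v$ with $v\notin S$, include

- an edge $S\to S+v$ of length $\lceil e^{2\theta}\Gamma u_v(S+v)\rceil$, and
- an edge $S+v\to S$ of length $-\lfloor\Gamma u_v(S+v)\rfloor$.

By Lemma 4.4, no closed walk has negative length. So the distance $f_0(S)$ from $\varnothing$ to $S$ is a well-defined integer, and $f_0(\varnothing)=0$.

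Put $\sigma=(1+\theta/2)e^{2\theta}\Gamma$. Since $\Gamma u_v(S+v)\ge\sqrt\Gamma\ge2/\theta$, the triangle inequality along the two edges gives

$$(1-\theta/2)\,\Gamma\,u_v(S+v)\le\Delta_vf_0(S)\le\sigma\,u_v(S+v). \tag{6}$$

In particular, all these marginal gains are positive integers, and $f_0(S)\ge|S|$.

Let $R=\lceil(1-\theta)\Gamma N\rceil$, so that $R\le M\le n$. Define

$$f(S)=\begin{cases}\min\{f_0(S),R\}&\text{if }|S|\le M,\\ R&\text{otherwise.}\end{cases}$$

This function is integer-valued, normalized and monotone. If $f(T)=R$, all marginal gains at $T$ vanish. If $f(T)<R$, then $|T|+1\le R\le M$, and for $v\notin T$,

$$\Delta_vf(T)=\min\{\Delta_vf_0(T),\,R-f(T)\}\le\sigma .$$

Now let $S\subseteq T\subseteq V\setminus\{v\}$ with $f(T)<R$. Prices are non-increasing, so (6) gives

$$\frac{\Delta_vf_0(S)}{\Delta_vf_0(T)}\ge\frac{1-\theta/2}{1+\theta/2}\,e^{-2\theta}\ge1-3\theta\ge1-\varepsilon .$$

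Also $R-f(S)\ge R-f(T)$. Hence $f$ has DR ratio at least $1-\varepsilon$. We note as well that

$$R\ge(1-\theta)(1-\theta/2)(1-2\theta)\,\sigma N\ge(1-\varepsilon)\sigma N. \tag{7}$$

**Next**, we define $A$ and $B$ and prove (a). For $U\subseteq\Sigma$, let $V(U)$ be the set of elements whose letters all lie in $U$.

- Let $A=V(U)$, where $U$ contains one letter of each index, with independent uniform signs.
- Let $B=V(Q\times\{+,-\})$, where $Q$ is a uniformly random subset of $[d]$.

Suppose that $U$ contains neither of the two letters $b^+,b^-$ of some index $b$. No element uses both of these letters. So $V(U+b^+)$ and $V(U+b^-)$ have union $V(U+b^++b^-)$ and intersection $V(U)$. For submodular $g$, this gives

$$g(V(U+b^+))+g(V(U+b^-))\ge g(V(U+b^++b^-))+g(V(U)).$$

Thus the expectation of $g$ does not increase when, at one index, the rule "one random letter" is replaced by the rule "both letters or neither, with equal probability". Making this replacement at each index in turn proves (a).

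**Next**, we bound $f(A)$. The arcs of the elements of $A$ have at most $d^k$ different tails, and there are at most $d^{2k}$ such arcs. In particular, $|A|\le N$.

Within $A$ the indices determine the signs, so $\Phi(S[x])=\ln|S[x]|$ for $S\subseteq A$. If $|S[x]|\ge d^k/\Gamma$, then

$$\Phi(S[x])-L\ge100tm\ln2-t\ge60tm,$$

and hence $\ell_x(S)=m$.

Insert the elements of $A$ in any order. Call an arc $(x,y)$ *early* if $|S[x]|<d^k/\Gamma$ for the set $S$ obtained just after its element is inserted. Each tail has at most $d^k/\Gamma$ early arcs, so there are at most $d^{2k}/\Gamma$ early arcs in all.

By convexity, $u_v(S)\le2^{-k}\sum_{(x,y)\in v}e^{-\theta\ell_x(S)}$. An early arc contributes at most $1$ to this sum, and any other arc contributes $\Gamma^{-1/2}$. By (6) and (7),

$$f(A)\le\sigma N\big(\Gamma^{-1}+\Gamma^{-1/2}\big)\le\frac{4R}{\sqrt\Gamma}\le\frac R{3\Lambda}.$$

**Finally**, we evaluate $f(B)$. The size of $Q$ has mean $k^6$ and variance $k^6/2$. By Chebyshev's inequality, with probability at least $1-1/k\ge1-\varepsilon$ the set $Q$ has a subset $Q_0$ of size $k^6-k^4$. In that case let $B_0=V(Q_0\times\{+,-\})\subseteq B$. Counting arcs gives

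$$N\ge|B_0|\ge2^{-k}(2k^6-2k^4-4k)^{2k}\ge(1-3/k)N\ge(1-\theta/2)N .$$

Every random word $Y$ with indices in $Q_0$ satisfies

$$\mathbb H(Y)-\gamma s(Y)=p(Y)+(1-\gamma)s(Y)\le k\ln(d/2)+(1-\gamma)k\ln2=L .$$

So on subsets of $B_0$ all levels are $0$ and all prices are $1$. By (6),

$$f_0(B_0)\ge(1-\theta/2)^2\,\Gamma N\ge(1-\theta)\Gamma N .$$

As $f_0(B_0)$ is an integer, it is at least $R$. Therefore $f(B)=f(V)=R$.

This proves (b), and together with (7) it proves (c). Lemma 3.1(ii) now gives $D(f)\ge3(1-\varepsilon)\Lambda\ge\Lambda$. □

## 5 Consequences for bounded curvature and for the cover problem

We first determine how much the DR ratio and the total curvature together say about $D(f)$. Let $D^*(\xi,\alpha)$ be the supremum of $D(f)$ over all finite ground sets and all normalized monotone functions $f$ with positive singleton values, DR ratio at least $\xi$ and total curvature at most $\alpha$.

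**Theorem 2** *For every $\xi\in(0,1)$ and $\alpha\in[0,1)$,*

$$\frac1{1-\alpha}\le D^*(\xi,\alpha)\le\frac1{\xi^2(1-\alpha)} .$$

*The upper bound holds even if the approximating function is required to be linear.*

*Proof* Let $f$ belong to the class. For $v\notin S$,

$$\xi(1-\alpha)f(\{v\})\le\xi\Delta_vf(V\setminus\{v\})\le\Delta_vf(S)\le f(\{v\})/\xi .$$

Summing along a chain shows that $g(S)=\xi(1-\alpha)\sum_{v\in S}f(\{v\})$ achieves the upper bound.

For the lower bound, fix $0<\varepsilon\le\min\{1-\xi,1/2\}$ and apply Theorem 1 with $n$ large. Define

$$\tilde f(S)=(1-\alpha)\sigma|S|+\alpha f(S).$$

By (c), the marginal gains of $\tilde f$ lie in $[(1-\alpha)\sigma,\sigma]$, so its total curvature is at most $\alpha$. By Lemma 3.1(i), its DR ratio is at least $\xi$.

Since $f(S)\le\sigma|S|$, we have $\tilde f\ge f$. Properties (b) and (c) then give

$$\mathbb E\tilde f(B)\ge(1-\varepsilon)f(V),\qquad\tilde f(A)\le\Big(\frac{1-\alpha}{1-\varepsilon}+\frac1\Lambda\Big)f(V).$$

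By Lemma 3.1(ii),

$$D(\tilde f)\ge(1-\varepsilon)\Big(\frac{1-\alpha}{1-\varepsilon}+\frac1\Lambda\Big)^{-1}.$$

Let $n\to\infty$, so that $\Lambda\to\infty$, and then let $\varepsilon\to0$. □

**Remark 2** A function with DR ratio $1$ is submodular, so $D^*(1,\alpha)=1$. By Theorem 2, $D^*(\xi,\alpha)\to\frac1{1-\alpha}$ as $\xi\to1^-$. Hence $D^*$ is discontinuous at $\xi=1$ for every $\alpha\in(0,1)$.

We now turn to the reduction described in Sect. 2.1. The following definition constrains only the feasible sets of the new potential, and not its values.

**Definition 4** (relaxation) A polymatroid function $g$ is a *$D$-relaxation* of a potential function $F$ on the same ground set $V$ if

$$\Omega_F\subseteq\Omega_g\subseteq\{S\mid F(S)\ge F(V)/D\}.$$

Every non-zero potential on $n$ elements has an integer-valued $1$-relaxation. Indeed, take $g(S)=2^n$ on $\Omega_F$ and $g(S)=2^n-2^{n-|S|}$ elsewhere. Its Wolsey bound $H(\delta)$ is of order $n$. The next theorem shows that little improvement is possible in general, even for large $D$.

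**Theorem 3** *For every $\xi,\beta\in(0,1)$ there is $c_1>0$ such that the following holds for all large $n$, with $D=\exp\big(c_1(\ln n)^{1/3}/\ln\ln n\big)$. There is an integer-valued normalized monotone function $F$ on a set $V$ of at most $n$ elements, with DR ratio at least $\xi$ and $F(V)\le n$, such that every integer-valued $D$-relaxation $g$ of $F$ satisfies*

$$H\big(\max_{v\in V}g(\{v\})\big)\ge n^{1-\beta}.$$

*Proof* Apply Theorem 1 with $n'=\lfloor n^\beta\rfloor$ and $\varepsilon=\min\{1-\xi,1/100\}$. Let $f$ be the resulting function, let $R\le n'$ be its maximum value, and let $\Lambda=\Lambda(n',\varepsilon)$. Choose $c_1$ so that $D\le\Lambda$ for large $n$.

Let $V$ be the disjoint union of $K=\lfloor n^{1-\beta}\rfloor$ copies $V_1,\dots,V_K$ of the ground set of $f$. Define

$$F(S)=\min\Big\{\sum_{i=1}^Kf(S\cap V_i),\ \lceil K/2\rceil R\Big\}.$$

Then $|V|\le n$ and $F(V)=\lceil K/2\rceil R\le n$. By Lemma 3.1(i), the DR ratio of $F$ is at least $\xi$.

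Let $\mathbf A$ be the union of independent copies of $A$, one in each $V_i$, and define $\mathbf B$ in the same way from $B$. Let $g$ be an integer-valued $D$-relaxation of $F$. When the part of a set outside $V_i$ is fixed, $g$ is a submodular function of the part inside $V_i$. Applying (a) to one copy at a time gives

$$\mathbb E\,[g(V)-g(\mathbf A)]\le\mathbb E\,[g(V)-g(\mathbf B)]. \tag{8}$$

By (b), $F(\mathbf A)\le KR/(3\Lambda)<F(V)/D$. So $\mathbf A\notin\Omega_g$, and the left side of (8) is at least $1$.

If $\mathbf B\notin\Omega_F$, then at least $K/2$ copies of $B$ have value less than $R$. By (b) and a union bound, this has probability at most $2^K\varepsilon^{K/2}\le5^{-K}$. Since $\Omega_F\subseteq\Omega_g$, the right side of (8) is at most $5^{-K}g(V)$.

Hence $g(V)\ge5^K$. By submodularity, $\delta=\max_vg(\{v\})\ge5^K/n$. For large $n$,

$$H(\delta)\ge\ln\delta\ge K\ln5-\ln n\ge n^{1-\beta}. \qquad\square$$

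**Remark 3** Let $c$ be a polymatroid cost of total curvature $\alpha_c<1$. For the potential $F$, Theorem 1 of Shi et al. (2023) guarantees an exact cover with ratio $\frac1\xi\frac1{1-\alpha_c}H(n)$. For any integer-valued $D$-relaxation, the bounds of Wolsey (1982) and Wan et al. (2010) are at least $n^{1-\beta}$. So the non-submodular guarantee cannot be recovered from these bounds by such a change of potential. This compares guarantees; it is not a lower bound on the cost of the set that the greedy algorithm returns for $g$.

## 6 Conclusions and future works

We have shown that no fixed DR ratio below one keeps a monotone function within a bounded, or even polylogarithmic, factor of a submodular function. Under total curvature at most $\alpha<1$, the worst factor tends to $\frac1{1-\alpha}$ as the DR ratio tends to one, which is what linear approximation already gives.

We have not determined how the worst distance grows with $n$. For fixed $\xi\in(0,1)$ it lies between $\exp((\ln n)^{1/3-o(1)})$ and $\sqrt n/\xi$, and we do not know whether it is polynomial. Our function is also defined by shortest paths in a very large graph, so it would be useful to find an example with a polynomial-time value oracle.
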